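# Learning Convex Classes of Classifiers on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear classifiers can be learned from noisy labels when the dimension is finite or the margin is large. We show that both facts follow from one theorem about convexity. Let $\mathcal F$ be any convex set of real functions containing $0$, accessed through an oracle that minimizes convex empirical losses. Suppose that the target $f^*\in\mathcal F$ satisfies $1\le|f^*|\le R$ on the data. Let $d$ be the largest number of points that $\mathcal F$ shatters about zero with margin $1/\mathrm{poly}(\log R,1/\varepsilon)$. Under Massart noise of rate at most $\eta$, our improper learner reaches error $\eta+\varepsilon$ from $d\cdot\mathrm{poly}(\log R,1/\varepsilon)$ examples, with $\mathrm{poly}(\log R,1/\varepsilon)$ oracle calls. The class may be infinite-dimensional, unbounded and asymmetric. For fixed $\varepsilon$ and $R$, additional malicious noise of rate $\theta\le\varepsilon/16$ multiplies these costs by $\exp(O(\theta d))$. We prove that a learner which accesses the class only through the oracle needs $\exp(\Omega(\theta d))$ calls.

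**Keywords:** Convex Classes, Kernel Classifier, Classification Noise, Massart Noise, Malicious Noise

## 1 Introduction

Many classifiers are trained by minimizing a convex loss over a convex set of score functions. Support vector machines with any kernel are trained in this way, as are $\ell_1$-regularized votes and models with shape constraints. Such minimization can fail completely when labels are flipped at random (Long & Servedio, 2010). Is the failure due to the class of functions, or only to the way the optimizer is used?

Stempfel & Ralaivola (2007) asked whether linear classifiers can be learned from noisy data in infinite dimension. They gave a positive answer in Hilbert spaces, at a cost polynomial in the inverse margin, by projecting on a random finite-dimensional subspace. In finite dimension the cost can be made polylogarithmic in the inverse margin (Blum *et al.*, 1996). Each argument needs a particular geometry: an inner product for the first, and a covariance matrix of bounded rank for the second.

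We show that convexity can replace both. Any convex class of small shattering dimension, equipped with a minimizer of convex losses, can be learned under classification noise. The number of examples is linear in that dimension and polylogarithmic in the range of the target, which plays the role of the inverse margin. The number of convex programs solved does not depend on the dimension.

The difficulty is that our dimension controls only the *signs* of the functions, whereas a convex loss sees their *values*. These values may be flexible enough to fit pure noise. The main observation is that, in a convex class, such flexibility is almost confined to the correct side of zero. Where the class fits random labels, it therefore reveals the true ones.

Section 2 gives the setting and the statements. Section 3 presents and analyzes the learner. Section 4 proves the lower bounds, and Section 5 discusses earlier work.

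## 2 Problem Setting and Main Result

**Remark 1** (Conventions). *The input space $\mathcal X$ is arbitrary and the labels are $\pm1$. Throughout, $\mathcal F$ is a convex set of functions $\mathcal X\to\mathbb R$ that contains $0$. We write $a_+=\max(a,0)$, set $\mathrm{sign}(0)=1$, and assume that all maps are measurable.*

### 2.1 Convex Classes and Noisy Distributions

**Definition 1** (Shattering about zero). *For $s>0$, the points $x_1,\dots,x_k$ are $s$-shattered if for every $\sigma\in\{\pm1\}^k$ some $f\in\mathcal F$ has $\sigma_if(x_i)\ge s$ for all $i$. The largest such $k$ is denoted $d_s(\mathcal F)$.*

Unlike the fat-shattering dimension, this quantity looks only at the level zero.

**Definition 2** (Oracle). *A call consists of points $x_1,\dots,x_k$, convex piecewise linear functions $\ell_i:\mathbb R\to\mathbb R$ that are bounded below, and an accuracy $\xi>0$. The oracle deterministically returns an $f\in\mathcal F$ for which $\sum_i\ell_i(f(x_i))$ is within $\xi$ of its infimum over $\mathcal F$.*

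**Definition 3** (Noisy distributions $\mathcal D^{R,\eta}$). *Let $R\ge1$ and $\eta\in[0,1/2)$. A distribution $D$ on $\mathcal X\times\{\pm1\}$ is in $\mathcal D^{R,\eta}$ if some $f^*\in\mathcal F$ satisfies, almost surely,*
$$1\le|f^*(x)|\le R\qquad\text{and}\qquad\Pr[y\ne\mathrm{sign}f^*(x)\mid x]\le\eta .$$
*The error of a classifier $h$ is $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$.*

This is Massart noise. *Uniform classification noise* (Angluin & Laird, 1988) is the case where the flip probability equals $\eta$ everywhere. In that case, error $\eta+\varepsilon$ means that $h$ disagrees with $\mathrm{sign}f^*$ with probability $\varepsilon/(1-2\eta)$. A hyperplane of margin $\gamma$ on the unit ball of a normed space corresponds to $R=1/\gamma$.

**Definition 4** (Mixed noise). *With malicious rate $\theta$, each example is drawn from $D$ and then, independently with probability $\theta$, replaced by a pair chosen by an adversary. The error is still measured on $D$.*

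We will use one result on empirical processes. For $A\subseteq[-1,1]^m$, let $\mathrm{fat}_a(A)$ be the largest size of a set $I\subseteq[m]$ admitting levels $(l_i)_{i\in I}$ with the following property: for every $I'\subseteq I$, some $e\in A$ has $e_i\le l_i$ on $I'$ and $e_i\ge l_i+a$ on $I\setminus I'$.

**Theorem 1** (Mendelson & Vershynin (2003)). *There are absolute constants $C_0>0$ and $c_0\in(0,1]$ such that, for $0<t<1$, every $A\subseteq[-1,1]^m$ is covered by $(2/t)^{C_0\,\mathrm{fat}_{c_0t}(A)}$ Euclidean balls of radius $t\sqrt m$.*

### 2.2 Main Result: Convexity Suffices

**Theorem 2** (Learnability of Noisy Convex Classes). *There are an absolute constant $C$ and an algorithm $\mathcal A$ with the following property. Let $R\ge1$, $\varepsilon\in(0,1/4]$, $\delta\in(0,1/2]$ and $\theta\in[0,\varepsilon/16]$. Put*
$$\Lambda=\Big(\frac{\ln 2R}{\varepsilon}\Big)^{C},\qquad M=\Lambda\,e^{\theta d\Lambda}\ln\frac2\delta ,$$
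*where $d$ is any integer with $d\ge\max(1,d_{1/\Lambda}(\mathcal F))$.*

*The algorithm is given $d,R,\varepsilon,\delta,\theta$, the oracle for $\mathcal F$, and examples from any $D\in\mathcal D^{R,\eta}$ with malicious rate $\theta$. It is not given $\eta$. It uses at most $dM$ examples and $M^2$ oracle calls. With probability at least $1-\delta$, it outputs a classifier $h$ with $\mathrm{err}(h)\le\eta+\varepsilon$.*

*Evaluating $h$ takes at most $\Lambda$ calls. Every call involves at most $d\Lambda$ points and has accuracy $\xi\ge1/(R\Lambda)$. All other work takes a number of arithmetic operations polynomial in $d$ and $M$.*

When $\theta\le1/(d\Lambda)$ we have $M\le e\Lambda\ln(2/\delta)$, which gives the bounds of the abstract. The exponent $C$ is large and we have not tried to reduce it. If the members of $\mathcal F$ are bounded by $R$, the usual shattering argument shows that $\Omega(d_1(\mathcal F))$ examples are needed even without noise.

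**Remark 2** (Examples). *Let $\mathcal F=\mathcal E+\mathcal G$. Here $\mathcal E$ is an $n$-dimensional vector space of functions, and $\mathcal G$ is a convex class containing $0$ whose Gaussian complexity on any $k$ points is at most $B\sqrt k$. Then $d_s(\mathcal F)\le\max(2n,7B^2/s^2)$ by Lemma 7 in the Appendix.*

- *Kernel perceptrons of margin $\gamma$ have $n=0$ and $B=R=1/\gamma$.*
- *Halfspaces of margin $\gamma$ in $\mathbb R^n$ have $B=0$, so $n\cdot\mathrm{poly}(\log(1/\gamma),1/\varepsilon)$ examples suffice.*
- *An unregularized linear part plus a vote of $\ell_1$-norm $A$ over $q$ features bounded by $1$ has $B=A\sqrt{2\ln 2q}$. The number of examples is then polylogarithmic in both $q$ and $R$.*

*The theorem does not require such a decomposition. For instance, the nondecreasing functions on the line have $d_s=1$ for all $s$, although those bounded by $R$ have fat-shattering dimension of order $R$ at scale $1$.*

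Two features of Theorem 2 cannot be avoided in the oracle model: the exponential dependence on $\theta d$, and the need to measure the dimension at a scale that shrinks with $\varepsilon$.

**Theorem 3** (Limits of Oracle Learners). *Let $s\in(0,1]$ and let $d,m,Q\ge1$ be integers. There is a finite $\mathcal X$ on which the following holds. Consider any learner that accesses the class only through the oracle, draws at most $m$ examples, and makes at most $Q$ calls to train and to predict one test label.*

1. *Let $\theta\in(0,1/4]$ and $Q\le\frac1{200}e^{\theta ds^2/16}$. On some instance with $\eta=0$ and malicious rate $\theta$, the expected error is at least $0.4$.*
2. *Let $\varepsilon\in(0,s/8]$ and $Q\le\frac\varepsilon8e^{ds^2/8}$. On some instance with uniform noise $\eta=\frac12-2\varepsilon$ and no malicious noise, the expected error is at least $\eta+3\varepsilon/2$.*

*In both cases $\mathcal F$ is convex and symmetric, $d_s(\mathcal F)\le d$, $R=1$, and the oracle returns exact minimizers.*

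## 3 Combining Random Labels and Noisy Labels

This section proves Theorem 2. We first label a fixed sample, removing points as they receive labels. Section 3.2 shows that fitting *random* labels safely removes points until the class can no longer overfit. Section 3.3 shows that fitting the *noisy* labels is then safe, and that each fit removes a fixed fraction of the $\ell_1$ mass of the target. This geometric decay is why only $\log R$ appears. Section 3.4 passes from the sample to new points.

### 3.1 The Peeling Procedure

Until Section 3.4, $\eta$ is known and there is no malicious noise. Set $\nu=\varepsilon/120$, $L=\ln(R/\nu)$, and
$$\rho=\frac{\nu^5}{7L},\quad T=\Big\lceil\frac{6L}{\rho\nu}\Big\rceil,\quad N=\Big\lceil\frac T{\rho\nu}\Big\rceil,\quad\tau=\frac\nu{TN},\quad k=\lceil\tau^{-2}\rceil,\quad\lambda=\rho\nu^2 .$$
These quantities and their inverses are polynomially bounded in $\ln(2R)/\varepsilon$. The choice of $\rho$ gives
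$$\rho^2T\le\nu^4. \tag{1}$$
All calls use the accuracy $\xi=\min(\lambda/(2R),1/N)$. Put $\alpha=1-2\eta$ and $\kappa=\rho(\alpha-2\nu)$. We assume for now that $\alpha\ge2\nu$, so that $\kappa\ge0$.

Fix points $x_1,\dots,x_m$ with $1\le|f^*(x_i)|\le R$. Their labels $y_i$ are independent. Write $c_i=\mathrm{sign}f^*(x_i)$ and $b_i=E[y_i\mid x_i]$, so that $c_ib_i\ge\alpha$. We work with the rescaled class
$$K=\{(f(x_1),\dots,f(x_m))/\lambda:\ f\in\mathcal F\}\subseteq\mathbb R^m .$$
It is convex and contains $0$. It also contains the rescaled target $u^*$, which satisfies $1/\lambda\le|u_i^*|\le R/\lambda$.

For $a\in\mathbb R$, let $\bar a$ be $a$ clipped to $[-1,1]$, and let $P(a)=(|a|-1)_+$. In the algorithms, $U$ is the set of indices still unlabeled, and *labeling* $i$ means setting $h_i$ and removing $i$ from $U$. Each maximization is one oracle call.

> **Algorithm 1** Peel
>
> **Input:** $(x_1,y_1),\dots,(x_m,y_m)$. **Output:** labels $h_1,\dots,h_m$.
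>
> Set $U=[m]$. For $i\le m$ and $t\le T$, draw independent $z_i^t\in\{\pm1\}$ with mean $\rho y_i$.
>
> For $t=1,\dots,T$:
>
> 1. *Drop.* Label $+1$ every $i\in U$ with $2\rho\,|\sum_{t'<t}z_i^{t'}|>\nu$.
> 2. *Probe.* Run Algorithm 2 a number of times drawn uniformly from $\{0,\dots,N-1\}$.
> 3. *Fit.* Maximize $\sum_{i\in U}\big(z_i^tu_i-\kappa|u_i|-3P(u_i)\big)$ over $u\in K$. Label each $i\in U$ by $\mathrm{sign}\,u_i$ with probability $|\bar u_i|$.
>
> Label $+1$ all indices left in $U$.

> **Algorithm 2** Probe
>
> For $j=1,\dots,k$, draw uniform signs $\sigma^j\in\{\pm1\}^U$ and let $u^j$ maximize $\sum_{i\in U}\big(\sigma_i^ju_i-P(u_i)\big)$ over $u\in K$.
>
> For $i\in U$ and $c\in\{\pm1\}$, put
> $$\phi_i^c=\frac1k\sum_{j=1}^k\sigma_i^j\,\bar u_i^j\,\mathbf 1[cu_i^j>0].$$
> Label $i$ by $+1$ with probability $(\phi_i^{+1})_+$ and by $-1$ with probability $(\phi_i^{-1})_+$. Otherwise leave $i$ in $U$.

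The last rule is well defined because $|\phi_i^{+1}|+|\phi_i^{-1}|\le1$. Probe does not read the labels $y_i$.

### 3.2 Overfitting Reveals the True Labels

For $u\in K$, define its clipped *wrong part* by
$$e_i(u)=\min\big(1,(-c_iu_i)_+\big).$$
The set $K$ may be very rich, but the next lemma shows that its wrong parts are not.

**Lemma 1.** *There are absolute constants $c_1,C_1>0$ with the following property. If $d\ge\max(1,d_{c_1\lambda\tau}(\mathcal F))$ and $m\ge C_1d\tau^{-5}$, then for uniform signs $\sigma$,*
$$E\sup_{u\in K}\sum_{i=1}^m\sigma_ie_i(u)\le\tau m .$$

*Proof.* Let $A=\{e(u):u\in K\}\subseteq[0,1]^m$. Put $a=c_0\tau/2$ and $c_1=c_0/16$, so that $c_1\lambda\tau=\lambda a/8$. We first bound $\mathrm{fat}_a(A)$.

Let $I$ and $(l_i)$ be as in the definition of $\mathrm{fat}_a$. Then $0\le l_i\le1-a$. Consequently, for every $I'\subseteq I$ there is $u\in K$ with
$$c_iu_i\ge-l_i\ \text{ on }I',\qquad c_iu_i\le-l_i-a\ \text{ on }I\setminus I'. \tag{2}$$

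We move these levels to zero by mixing in the target. The numbers $r_i=(l_i+a/2)/|u_i^*|$ lie in $[a\lambda/(2R),\lambda]$. This range is covered by at most $7a^{-1}\ln(2R/a)$ intervals $[r,(1+a/4)r]$ with $0<r\le1$. Fix one of them, and let $I_r$ be the set of $i\in I$ whose $r_i$ it contains. Since $l_i+a/2\le1$,
$$l_i+a/4\le r|u_i^*|\le l_i+a/2\qquad(i\in I_r).$$

For $u$ as in (2), the vector $u'=(u+ru^*)/(1+r)$ lies in $K$. It satisfies $c_iu_i'\ge a/8$ on $I_r\cap I'$ and $c_iu_i'\le-a/4$ on $I_r\setminus I'$. As $I'$ is arbitrary, the points indexed by $I_r$ are $(\lambda a/8)$-shattered by $\mathcal F$. Hence $|I_r|\le d$, and
$$\mathrm{fat}_a(A)\le7da^{-1}\ln(2R/a).$$

Apply Theorem 1 with $t=\tau/2$. Since $\ln R\le1/\tau$, it gives a cover of $A$ whose size $\mathcal N$ satisfies $\ln\mathcal N=O(d\tau^{-3})$. We may take the centers in $[0,1]^m$. Replacing a vector by its center changes its inner product with $\sigma$ by at most $\tau m/2$. The expected maximum of $\mathcal N$ Rademacher sums with coefficients in $[0,1]$ is at most $\sqrt{2m\ln\mathcal N}$. This is at most $\tau m/2$ when $C_1$ is large enough. □

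From now on $d$ and $m$ satisfy the hypotheses of Lemma 1. We measure the ability of the class to overfit on $U$ by
$$V(U)=E_\sigma\sup_{u\in K}\sum_{i\in U}\big(\sigma_iu_i-P(u_i)\big)\in[0,|U|].$$

**Lemma 2.** *In expectation, a run of Probe on $U$ labels at least $V(U)-\xi$ indices, and gives at most $2\tau m$ indices the wrong label $-c_i$.*

*Proof.* Let $u=u(\sigma)$ be the answer of the oracle for the signs $\sigma$. We have $\sigma_iu_i-P(u_i)\le\sigma_i\bar u_i$. The expected number of labeled indices is therefore at least
$$\sum_{i\in U}E[\phi_i^{+1}+\phi_i^{-1}]=E\sum_{i\in U}\sigma_i\bar u_i\ge V(U)-\xi .$$

For the second claim, let $w_i=E[\phi_i^{-c_i}]=E[-c_i\sigma_ie_i(u)]$, and let $W=\{i\in U:w_i>0\}$. The set $W$ does not depend on $\sigma$, and the signs $-c_i\sigma_i$ are uniform. Thus
$$\sum_{i\in U}(w_i)_+=E\sum_{i\in W}(-c_i\sigma_i)\,e_i(u)\le E\sup_{v\in K}\sum_{i\in W}\sigma_ie_i(v)\le\tau m .$$
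In the last step, Jensen's inequality lets us add the coordinates outside $W$, and then Lemma 1 applies.

Finally, $\phi_i^{-c_i}$ has variance at most $1/k\le\tau^2$. Hence $E(\phi_i^{-c_i})_+\le(w_i)_++\tau$. Summing over $i$ proves the claim. □

**Lemma 3.** *In each round, the set $U$ on which Fit is run satisfies $E\,V(U)\le2m/N$.*

*Proof.* Imagine running Probe $N$ times in that round, and let $U_j$ be the set left after $j$ runs. At most $m$ indices can be labeled, so Lemma 2 gives $\sum_{j=0}^{N-1}(E\,V(U_j)-\xi)\le m$. Fit is run on $U_j$ for a uniform and independent $j$. Since $\xi\le1/N$, the bound follows. □

### 3.3 Reusing the Noisy Labels

Fix a round $t$. Let $\mathcal H$ be the history just before its Fit step. It consists of $z^1,\dots,z^{t-1}$ and the other coins used so far, which are independent of the labels and of the $z$'s. The history determines $U$.

Given $\mathcal H$, the labels $y_i$ remain independent. Let $S_i=\sum_{t'<t}z_i^{t'}$. By Bayes' rule, the conditional mean of $y_i$ is
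$$b_i'=\tanh(\operatorname{artanh}b_i+S_i\operatorname{artanh}\rho),$$
with $b_i'=b_i$ when $|b_i|=1$. So $|b_i'-b_i|\le2\rho|S_i|$. Because of the Drop step, the following holds given $\mathcal H$:
$$\text{the }z_i^t\text{ are independent with means }\rho b_i',\qquad|b_i'-b_i|\le\nu\ \text{ for }i\in U. \tag{3}$$

**Lemma 4** (Fit is accurate). *Let $F$ be the set of indices labeled by Fit. Then*
$$E\Big[\sum_{i\in F}(\alpha-b_ih_i)\,\Big|\,\mathcal H\Big]\le3\nu\,E\big[|F|\,\big|\,\mathcal H\big]+\frac{2V(U)+\xi}{\rho}.$$

*Proof.* Let $\zeta_i=z_i^t-\rho b_i'$, and define the convex function
$$g(\zeta)=\sup_{v\in K}\sum_{i\in U}\big(\zeta_iv_i-2P(v_i)\big)\qquad\text{on }[-2,2]^U .$$
Given $\mathcal H$, the $\zeta_i$ are independent, centered, and lie in $[-2,2]$. Replacing one such variable by a uniform $\pm2$ cannot decrease the mean of a convex function. Doing so for each coordinate gives $E[g(\zeta)\mid\mathcal H]\le2V(U)$.

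Let $u$ be the answer of the oracle. Since $0\in K$, its objective value is at least $-\xi$. Therefore
$$-\xi\le g(\zeta)+\sum_{i\in U}\big(\rho b_i'u_i-\kappa|u_i|-P(u_i)\big)\le g(\zeta)+\sum_{i\in U}|\bar u_i|\big(\rho b_i'\,\mathrm{sign}\,u_i-\kappa\big).$$
The second inequality uses $|\rho b_i'|\le1$ and $\kappa\ge0$. Index $i$ is labeled with probability $|\bar u_i|$, so
$$E\Big[\sum_{i\in F}(\kappa-\rho b_i'h_i)\,\Big|\,\mathcal H\Big]\le2V(U)+\xi .$$
By (3), $\alpha-b_ih_i\le3\nu+(\kappa-\rho b_i'h_i)/\rho$ for $i\in F$. This proves the lemma. □

The next lemma measures progress by the mass $\Phi(U)=\sum_{i\in U}|u_i^*|$, which the algorithm never computes.

**Lemma 5** (Fit makes progress). *If Fit turns $U$ into $U'$, then*
$$E[\Phi(U')\mid\mathcal H]\le(1-\rho\nu/6)\,\Phi(U)+m/3 .$$

*Proof.* Let $j_i(a)=z_i^ta-\kappa|a|-3P(a)$. This function is concave, with $j_i(0)=0$ and $j_i\le1$. Let $u$ be the answer of the oracle and let $r=\lambda/(2R)$. We compare $u$ with $(1-r)u+ru^*\in K$.

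Shrinking $u$ costs little: $j_i((1-r)u_i)\ge(1-r)j_i(u_i)\ge j_i(u_i)-r$.

Now add $ru_i^*$, whose absolute value is at most $1/2$. The penalty $P$ increases by at most $r|u_i^*|$, and it increases only if $|u_i|>1/2$. Since $\mathbf 1[|u_i|>1/2]\le2|\bar u_i|$,
$$j_i\big((1-r)u_i+ru_i^*\big)\ge j_i(u_i)-r+r\big(z_i^tu_i^*-\kappa|u_i^*|\big)-6r|\bar u_i||u_i^*| .$$

Sum over $U$. The objective cannot improve by more than $\xi\le rm$, so
$$6\sum_{i\in U}|\bar u_i||u_i^*|\ge\sum_{i\in U}\big(z_i^tu_i^*-\kappa|u_i^*|\big)-2m .$$
Take expectations given $\mathcal H$. The left side becomes $6E[\Phi(U)-\Phi(U')\mid\mathcal H]$. By (3) we have $c_ib_i'\ge\alpha-\nu$, so the right side is at least $\rho\nu\,\Phi(U)-2m$. □

We can now bound the error of Peel. The quantity $(1-b_ih_i)/2$ is the probability that $h_i$ disagrees with a fresh label of $x_i$.

**Lemma 6.** *The output of Peel satisfies $E\big[\frac1m\sum_{i=1}^m\frac{1-b_ih_i}2\big]\le\eta+14\nu$.*

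*Proof.* It suffices to show that $E\sum_i(\alpha-b_ih_i)\le28\nu m$. Every term is at most $2$, and is at most $0$ when $h_i=c_i$. We split the sum according to the step that labels $i$.

*Probe.* There are at most $TN$ runs. By Lemma 2 they produce at most $2TN\tau m=2\nu m$ wrong labels in expectation. They contribute at most $4\nu m$.

*Fit.* By Lemmas 3 and 4, these steps contribute at most $3\nu m+5Tm/(N\rho)\le8\nu m$.

*Drop.* Given $y_i$, the partial sums of $z_i^t-\rho y_i$ form a martingale whose final variance is at most $T$. Doob's inequality gives
$$E\max_{t\le T}\Big|\sum_{t'\le t}z_i^{t'}\Big|\le\rho T+2\sqrt T .$$
By Markov's inequality and (1), index $i$ is dropped with probability at most $2\nu^3+4\nu\le5\nu$. These steps contribute at most $10\nu m$.

*Last step.* Initially $\Phi\le Rm/\lambda$, and no step increases $\Phi$. Iterating Lemma 5, the final set $U$ satisfies
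$$E\,\Phi(U)\le e^{-\rho\nu T/6}\,\frac{Rm}\lambda+\frac{2m}{\rho\nu}\le\frac{3\nu m}\lambda .$$
Since $|U|\le\lambda\Phi(U)$, this step contributes at most $6\nu m$.

The four contributions add up to $28\nu m$. □

### 3.4 From a Sample to a Classifier

*Proof of Theorem 2.* Let $m=\lceil C_1d\tau^{-5}\rceil$. For $C$ large enough we have $1/\Lambda\le c_1\lambda\tau$, so the hypotheses of Lemma 1 hold.

*Building one candidate.* Choose a guess $\eta'$ uniformly among the multiples of $\varepsilon/8$ in $[0,1]$. If $1-2\eta'<2\nu$, the candidate is a uniformly random constant. Otherwise draw $m-1$ examples, a uniform position $I\in[m]$, and the coins of Peel, and store them. To classify $x$, insert the pair $(x,0)$ at position $I$, run Peel with parameter $\eta'$, and return $h_I$. The label $0$ makes the signs $z_I^t$ uniform.

*Its expected error.* Condition on two events: none of the candidate's examples was replaced, and $\eta'$ is the least grid value with $\eta'\ge\eta$. We claim that its expected error is at most $\eta'+15\nu$.

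For a random constant this holds because $1/2<\eta'+\nu$. Otherwise the expected error is $E[(1-b_Ih_I)/2]$, where $x_I$ is a random test point. Compare with the run in which position $I$ also receives a label, drawn from $D$ given $x_I$. In that run the $m$ pairs are i.i.d. and independent of $I$, so Lemma 6 bounds the expectation by $\eta'+14\nu$.

The two runs differ only in the law of $(z_I^t)_{t\le T}$. The relative entropy of a sign of mean $\pm\rho$ with respect to a uniform sign is at most $\rho^2$. By Pinsker's inequality and (1), the runs are within total variation distance $\sqrt{\rho^2T/2}\le\nu$. This proves the claim.

*Repetition.* We have $\eta'+15\nu\le\eta+\varepsilon/4$. By Markov's inequality, the candidate has error at most $\eta+\varepsilon/2$ with conditional probability at least $\varepsilon/4$. The two conditioning events have joint probability at least $e^{-2\theta m}\varepsilon/9$.

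Build $J=\lceil36\,\varepsilon^{-2}e^{2\theta m}\ln(3/\delta)\rceil$ candidates from fresh examples and coins. With probability at least $1-\delta/3$, one of them has error at most $\eta+\varepsilon/2$.

*Selection.* Draw $O(\varepsilon^{-2}\ln(J/\delta))$ more examples and output the candidate with the least empirical error on them. By Hoeffding's inequality, two things hold with probability at least $1-2\delta/3$:

- before replacements, every empirical error is within $\varepsilon/8$ of the true error;
- at most a fraction $\theta+\varepsilon/16\le\varepsilon/8$ of these examples is replaced.

All observed errors are then accurate to $\varepsilon/4$, and the output has error at most $\eta+\varepsilon$.

*Costs.* One run of Peel makes at most $T(Nk+1)$ calls. This number, $m/d$ and $1/(R\xi)$ are polynomially bounded in $\ln(2R)/\varepsilon$, which exceeds $2$. The stated bounds follow for $C$ large enough. □

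For cones the scale plays no role, and under uniform noise the output can be taken in the class.

**Corollary 1** (of Theorem 2). *Let $\mathcal F$ be a convex cone such that $\{\mathrm{sign}f:f\in\mathcal F\}$ has VC dimension at most $d\ge1$. Let $D\in\mathcal D^{R,\eta}$ have uniform noise of known rate $\eta$, with no malicious noise. With probability at least $1-\delta$, one can find $f\in\mathcal F$ with $\Pr[\mathrm{sign}f\ne\mathrm{sign}f^*]\le\varepsilon$. The numbers of examples and of oracle calls are polynomial in $d$, $\log R$, $1/\varepsilon$, $1/\delta$ and $1/(1-2\eta)$.*

*Proof.* There is $q=O(\varepsilon^{-1}(d\ln(2/\varepsilon)+\ln(2/\delta)))$, with $q\ge2$, such that with probability $1-\delta/3$ every member of $\mathcal F$ consistent with $q$ noise-free examples is $\varepsilon$-accurate (Blumer *et al.*, 1989).

We have $d_s(\mathcal F)\le d$ for all $s$. Apply Theorem 2 with accuracy $(1-2\eta)\delta/(3q)$ and confidence parameter $\delta/3$, and use its output to label $q$ fresh points. With probability at least $1-2\delta/3$, all these labels $h(x_i)$ agree with $\mathrm{sign}f^*$. The hinge loss $\sum_i(1-h(x_i)f(x_i))_+$ then vanishes at $f^*$. A call with accuracy $1/2$ returns a consistent $f$. □

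## 4 Limits of Oracle Learners

We prove Theorem 3 by hiding a random target next to a fixed convex body. Identify functions with vectors in $\mathbb R^{\mathcal X}$, and let $B_1,B_2,B_\infty$ be the unit balls of the usual norms. For a compact symmetric convex set $\mathcal U$ with support function $\psi(v)=\max_{u\in\mathcal U}v\cdot u$, put
$$\mathcal F=\mathrm{conv}\big(\mathcal U\cup\{f^*,-f^*\}\big).$$

The total loss $\ell$ of a call is a finite convex function on $\mathbb R^{\mathcal X}$. For each call, fix in advance a minimizer $u$ of $\ell$ over $\mathcal U$, and a vector $v$ with $-v\in\partial\ell(u)$ and $v\cdot u=\psi(v)$. Such a $v$ exists by the first-order optimality condition. If
$$|v\cdot f^*|\le\psi(v), \tag{4}$$
then every $f\in\mathcal F$ has $\ell(f)\ge\ell(u)-v\cdot(f-u)\ge\ell(u)$. In that case our oracle returns $u$. Otherwise it returns any minimizer over $\mathcal F$.

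Call *ideal* the run in which every call is answered by its $u$. The real and ideal runs coincide unless (4) fails for some call of the ideal run.

We also need a bound on the dimension. Suppose that $k$ points are $s$-shattered. Choose signs $\sigma$ on them greedily, so that $|\sigma\cdot f^*|\le\|f^*\|_\infty$. Then
$$sk\le\max_{f\in\mathcal F}\sigma\cdot f\le\max\big(\psi(\sigma),\|f^*\|_\infty\big). \tag{5}$$

*Proof of Theorem 3.* Let $(\omega_x)_{x\in\mathcal X}$ be independent uniform signs. The terms $o(1)$ below refer to $|\mathcal X|\to\infty$.

*Part 1.* Put $p=\theta/2$ and $H=pds^2/8$. The hypothesis on $Q$ gives $2Qe^{-H}\le0.01$ and $H\ge1$. Independently for each $x$, let $\chi_x=1$ with probability $1-p$, and let $\chi_x=-(1-p)/p$ otherwise. Call $x$ *good* if $\chi_x=1$. Define
$$f^*(x)=\omega_x\chi_x,\qquad\mathcal U=\sqrt{2H/p}\;B_2+(H/p)\,B_1 .$$
By (5), $sk\le\sqrt{2Hk/p}+H/p$. Hence $d_s(\mathcal F)\le8H/(ps^2)=d$.

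Let $D$ be uniform on the good points, labeled by $f^*$. The learner receives pairs $(x,\omega_x)$ with $x$ uniform on all of $\mathcal X$. With probability $1-o(1)$, at most a fraction $\theta$ of the points are not good. In that case an adversary of rate $\theta$ can produce this stream from $D$.

Draw the test point uniformly from $\mathcal X$. The ideal run is then independent of $\chi$. Each $\chi_x$ is centered, has variance at most $1/p$, and is bounded by $1/p$ in absolute value. Since $\psi(v)=\sqrt{2H/p}\,\|v\|_2+(H/p)\|v\|_\infty$, Bernstein's inequality shows that each call violates (4) with probability at most $2e^{-H}$. So the two runs coincide with probability at least $0.99$.

In the ideal run, the prediction at the test point $x$ differs from $\omega_x$ with probability at least $1/2-o(1)$, independently of $\chi$. Consider the event that the stream is admissible, the test point is good, and the real prediction is wrong. Its probability is at least $(1-p)/2-0.01-o(1)>0.4$. Some fixed admissible choice of $(\omega,\chi)$ therefore gives expected error at least $0.4$ on $D$.

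*Part 2.* Put $H=ds^2/8$. The hypothesis on $Q$ gives $2Qe^{-H}\le\varepsilon/4$ and $H\ge1$. Take the uniform distribution on $\mathcal X$, and define
$$f^*=\omega,\qquad\mathcal U=4\varepsilon B_\infty+\sqrt{2H}\,B_2 .$$
By (5), $sk\le4\varepsilon k+\sqrt{2Hk}$. Since $4\varepsilon\le s/2$, we get $d_s(\mathcal F)\le8H/s^2=d$.

With probability $1-o(1)$, the sample points and the test point are all distinct. Given such data, the $\omega_x$ are independent, and their means are at most $1-2\eta=4\varepsilon$ in absolute value. Since $\psi(v)=4\varepsilon\|v\|_1+\sqrt{2H}\,\|v\|_2$, Hoeffding's inequality shows that each call of the ideal run violates (4) with probability at most $2e^{-H}$.

The ideal run errs with probability $1/2$ on such data. The real run therefore errs with probability at least $1/2-\varepsilon/4-o(1)\ge\eta+3\varepsilon/2$. Some fixed $\omega$ attains this bound. □

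## 5 Related Work

Noise-tolerant perceptrons go back to Bylander (1994). Blum *et al.* (1996) and Cohen (1997) replaced the margin by the bit length in finite dimension. Stempfel & Ralaivola (2007) treated Hilbert spaces with a margin, using the projections of Balcan *et al.* (2004). They also analyzed the mixture of uniform and malicious noise that Definition 4 extends. Montasser *et al.* (2020) handled $\ell_p$ margins under uniform noise.

For Massart noise, Diakonikolas *et al.* (2019) reached error $\eta+\varepsilon$ for halfspaces, and Chen *et al.* (2020) did so with a proper learner. Diakonikolas *et al.* (2021) removed the bit length from the sample complexity using Forster transforms. Chandrasekaran *et al.* (2024) and Diakonikolas & Zarifis (2024) obtained $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples for margin $\gamma$. Statistical query lower bounds indicate that error below $\eta$ is out of reach in general (Nasser & Tiegel, 2022).

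All of these algorithms rely on a finite dimension or on a norm. In their own settings they have advantages over Theorem 2. The best of them depend far more mildly on $\varepsilon$. For a Hilbert ball and fixed accuracy, Stempfel & Ralaivola tolerate a malicious rate of order $\gamma$, whereas our generic bound gives roughly $\gamma^2$.

For general classes, the unbiased losses of Natarajan *et al.* (2013) handle class-conditional noise when the Rademacher complexity of the values is small. That complexity can grow polynomially with $R$ while $d_s$ stays bounded. For symmetric convex classes, fat-shattering can always be taken about zero (see Mendelson & Schechtman, 2004). Lemma 1 is a one-sided substitute for this fact when symmetry is absent. Ashlagi *et al.* (2026) study the statistical side of margin learning in Banach and metric spaces. We know of no earlier oracle-efficient noise-tolerant learner for arbitrary convex classes under the hypotheses of Theorem 2.

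Several ingredients are borrowed.

- The first two terms of the Fit objective form the leaky ReLU loss, and labeling a confident region before recursing follows Blum *et al.* (1996) and Diakonikolas *et al.* (2019).
- Perturbing data so that they can be reused is the principle behind adaptive data analysis (Dwork *et al.*, 2015).
- Fitting random labels to measure overfitting is Rademacher penalization (Koltchinskii, 2001).
- Inserting the test point into the sample follows Haussler *et al.* (1994).
- Repeating until a sample is free of malicious examples is due to Kearns & Li (1993).
- Section 4 is a resisting-oracle argument in the tradition of Nemirovski & Yudin (1983).

The steps specific to this paper are the extraction of true labels from fits to random ones (Lemmas 1 and 2) and the progress argument that uses convexity alone (Lemma 5).

## 6 Conclusion and Outlook

For a convex class, a minimizer of convex losses and a bound on shattering about zero are enough to learn under Massart noise, at a cost polylogarithmic in the range of the target. For fixed $\varepsilon$ and $R$, and $\theta\le\varepsilon/16$, the worst-case number of oracle calls needed to withstand additional malicious noise grows as $\exp(\Theta(\theta d))$.

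Three questions remain. We do not know whether the dependence on $\log R$ can be removed for all convex classes, as it can from the sample complexity of halfspaces. Our learner is proper only in the setting of Corollary 1. Finally, Theorem 2 measures the dimension at scale $(\varepsilon/\ln2R)^C$, while Theorem 3 only forces the scale to be $O(\varepsilon)$.

## Appendix

**Lemma 7.** *Let $\mathcal E$ be an $n$-dimensional space of functions. Let $\mathcal G$ satisfy $E\sup_{g\in\mathcal G}\sum_{i\le k}\Gamma_ig(x_i)\le B\sqrt k$ for all $k$ and all points $x_i$, where $\Gamma$ is a standard Gaussian vector. Then $d_s(\mathcal E+\mathcal G)\le\max(2n,7B^2/s^2)$.*

*Proof.* Suppose that $k\ge2n$ points are $s$-shattered. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of the restriction of $\mathcal E$ to these points. Put $a=\Pi\Gamma$. Realizing the signs of $a$ gives $s\|a\|_1\le\sup_{g\in\mathcal G}\sum_ia_ig(x_i)$.

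Since $\Gamma-a$ is centered and independent of $a$, Jensen's inequality bounds the mean of the right side by $B\sqrt k$. On the left side,
$$E\|a\|_1=\sqrt{2/\pi}\,\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\;\mathrm{tr}\,\Pi\ge k/\sqrt{2\pi}.$$
Hence $k\le2\pi B^2/s^2$. □
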